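# ON THE LIMITS OF FAST LOCAL CONVERGENCE OF QUASI-FEASIBLE INTERIOR-POINT METHODS FOR NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Goldfarb proved that, for a fixed barrier parameter $\mu$, their quasi-feasible interior-point $\ell_2$-penalty method converges quadratically from within $o(\mu)$ of the solution of the barrier subproblem. We study what happens farther out, under the same nondegeneracy conditions. We start at the solution of a barrier subproblem whose objective has been tilted by a linear term of size $\rho$, where $\sqrt\mu\ll\rho\ll1$. The least number of damped primal-dual Newton steps that stay interior and reduce the residual to $\mathcal O(\mu)$, taken over all step sizes, is $(\frac8{27}K+o(1))\rho^2/\mu$. Here $K\ge0$ is an explicit curvature of the active inequalities. The lower bound also covers the corrected directions of Chen and Goldfarb. Their algorithm takes $\Theta(\rho^2/\mu)$ iterations if $K>0$, the active constraint functions are concave, the Hessian is exact and the penalty parameter is large enough. For smoother problems we find the sharp count for Taylor arcs of every degree $q$. One convex problem in two variables shows that the radius from which a bounded number of such steps suffices is of order $\mu^{1/(q+1)}$ and in general no larger.

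**Key words.** nonlinear programming, interior-point method, $\ell_2$-penalty method, local convergence, lower bound, higher-order correction

## 1. Introduction.

Let $f:\Re^n\to\Re$, $c:\Re^n\to\Re^m$ and $g:\Re^n\to\Re^p$ be twice continuously differentiable, and consider

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad c(x)\ge0,\quad g(x)=0 .$$

Write $z=(x,u,v)$ and $\mathcal L(z)=f(x)-c(x)^\top u+g(x)^\top v$, and let $e$ be the vector of ones. The barrier subproblem with parameter $\mu>0$ has the optimality conditions

$$\mathcal R_\mu(z)=\big(\nabla_x\mathcal L(z),\ \operatorname{diag}(c(x))u-\mu e,\ g(x)\big)=0 .$$

We call $z$ *interior* if $c(x)>0$ and $u>0$. The quasi-feasible method of Chen and Goldfarb [3, 4] applies perturbed Newton steps to this system and keeps its iterates interior. It reduces $\mu$ once $\|\mathcal R_\mu(z)\|\le\epsilon_\mu$.

Let $z^*=(x^*,u^*,v^*)$ be a KKT point of (P) and let $\mathcal B=\{i: c_i(x^*)=0\}$. We work throughout under the hypotheses of [4].

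**Assumption A.**

A1. The Hessians of $f$, $c_i$ and $g_i$ are Lipschitz continuous near $x^*$.

A2. The vectors $\nabla c_i(x^*)$, $i\in\mathcal B$, and $\nabla g_i(x^*)$, $1\le i\le p$, are linearly independent.

A3. $\nabla^2_{xx}\mathcal L(z^*)$ is positive definite on the subspace $\mathcal T$ orthogonal to these vectors.

A4. $u_i^*>0$ for all $i\in\mathcal B$.

The Jacobian $\mathcal R_0'(z^*)$ is then nonsingular, so $\mathcal R_0$ has a local inverse $\Psi$ with $\Psi(0)=z^*$. The barrier solution is $z(\mu)=\Psi(0,\mu e,0)$. Near $z^*$, the quantities $\|z-z(\mu)\|$ and $\|\mathcal R_\mu(z)\|$ are of the same order, uniformly in $\mu$. By A4, a point near $z^*$ is interior if and only if every product $c_i(x)u_i$ is positive.

Two local results are proved in [4]. The iterates converge quadratically from within $o(\mu)$ of $z(\mu)$ [4, Theorem 4.7]. A single step meets a tolerance proportional to $\mu$ from within $o(\sqrt\mu)$ [4, Theorems 3.2 and 3.3]. One might hope that a better line search, or more correction steps, would give a neighborhood that does not shrink with $\mu$. We show that curved inequalities rule this out for all step sizes and for Taylor corrections of any fixed degree, and we compute the cost of starting farther away.

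Fix a unit vector $a\in\Re^n$ and take the starting point

$$z^0=\Psi(\rho a,\mu e,0). \tag{1.1}$$

This point solves the barrier subproblem for the objective $f(x)-\rho a^\top x$, so it is the natural warm start after a change of objective. It satisfies $g(x^0)=0$, $c_i(x^0)u_i^0=\mu$ and $\|\mathcal R_\mu(z^0)\|=\rho$.

Let $(X(s),U(s),V(s))=\Psi(-sa,0,0)$, which is the local solution of (P) with objective $f(x)+sa^\top x$. Put $\xi=X'(0)$. Since $c_i(X(s))\equiv0$ for $i\in\mathcal B$, $g(X(s))\equiv0$ and $U_i(s)\equiv0$ for $i\notin\mathcal B$, we have $\xi\in\mathcal T$. Define

$$K_{1,i}=-\tfrac12u_i^*\,\xi^\top\nabla^2c_i(x^*)\xi,\qquad K_{q,i}=\frac{u_i^*\,\nabla c_i(x^*)^\top X^{(q+1)}(0)}{(q+1)!}\quad(q\ge2), \tag{1.2}$$

and $K_q=\max\{0,K_{q,1},\dots,K_{q,m}\}$. Whenever $q\ge2$, we assume that $f$, $c$ and $g$ are of class $C^{q+2}$.

Every nonzero $d\in\mathcal T$ is a multiple of $\xi$ for some $a$, namely for $a$ parallel to $\nabla_{xx}^2\mathcal L(z^*)d$. Hence $K_1>0$ for some $a$ exactly when $d^\top\nabla^2c_i(x^*)d<0$ for some $i\in\mathcal B$ and $d\in\mathcal T$.

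We prove three results. Each concerns the start (1.1) and a tolerance with $\alpha\mu\le\epsilon_\mu=o(\rho)$, where $\alpha>0$ is fixed.

First, as $\rho\to0$ with $\mu=o(\rho^{q+1})$, the least number of interior Taylor steps of degree $q$ that reach the tolerance is

$$\big(\Gamma_qK_q^{1/q}+o(1)\big)\Big(\frac{\rho^{q+1}}{\mu}\Big)^{1/q},\qquad \Gamma_q=\Big(\frac{q+1}{2q+1}\Big)^{(2q+1)/q^2} \tag{1.3}$$

(Theorem 3.3). The case $q=1$ is the damped Newton method, and $\Gamma_1=8/27$.

Second, the lower bound for $q=1$ survives separate primal and dual step sizes, smaller barrier parameters, and perturbations of the linearized equalities (Theorem 4.2). It uses no merit function or filter.

Third, suppose that $K_1>0$, the active $c_i$ are concave, the Hessian is exact and the penalty parameter is large enough. Then the algorithm of [4], with its line search, corrections and multiplier safeguards, takes $\Theta(\rho^2/\mu)$ iterations (Theorem 4.6). From these starting points, a different step size rule could save only a constant factor.

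Earlier local analyses of this setting mostly give sufficient conditions for fast convergence. S. J. Wright [13] proved fast convergence of the primal barrier method within $\mathcal O(\mu^\sigma)$ of the minimizer, $\sigma\in(1,2]$. Villalobos, Tapia and Zhang [10] compared the convergence radii of undamped Newton iterations on the barrier and primal-dual systems. One-step termination of primal-dual inner iterations is studied in [2, 6]. Heeman and Forsgren [8] establish it for Taylor extrapolation of higher order, which is the kind of step used in Section 3. Warm starts for linear programs are analyzed in [14].

On the negative side, M. H. Wright [12] explained why a single primal Newton step may be infeasible. The idea of an obstruction that defeats every choice of step sizes comes from Wächter and Biegler [11], whose example is a global failure at infeasible points. The lower bounds of [1] use families of linear programs of growing dimension. Ours hold arbitrarily close to a nondegenerate solution of a fixed problem. The upper bound in Theorem 4.6 follows the pattern of the damped Newton analysis of Nesterov and Nemirovskii [9], in which each step gains a multiple of $\mu$. Hamad and Hinder [7] recently gave global upper bounds for a regularized primal method with a line search. We know of no earlier result that determines the optimal iteration count (1.3).

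Norms are Euclidean. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ may depend on the problem, on $a$, $q$ and $\alpha$, and on fixed algorithmic parameters. All estimates are uniform in the iteration index and the step sizes.

Section 2 solves a scalar problem to which the analysis reduces. Section 3 proves (1.3), and Section 4 treats the algorithm of [4]. Examples are given in Section 5.

## 2. Analysis of a scalar recursion.

Fix an integer $q\ge1$. Given step sizes $t_k\in(0,1]$, define

$$\tau_0=1,\qquad \tau_{k+1}=(1-t_k)\tau_k,\qquad \ell_k=\tau_k-\tau_{k+1}=t_k\tau_k .$$

In the applications, $\tau_k$ is the fraction of the initial error that remains. A complementarity product divided by $\mu$ will satisfy, up to small errors,

$$w_{k+1}=(1-t_k)w_k+t_k-M\ell_k^{q+1}$$

with $M$ large. The barrier adds $t_k$ and the curvature of the constraint removes $M\ell_k^{q+1}$. We ask how quickly $\tau_k$ can decrease while $w_k$ stays positive.

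Let $\kappa=(q+1)/(2q+1)$ and $\bar\tau=\kappa^{(q+1)/q}$, so that $\Gamma_q=\bar\tau^{(q+1)/q}/\kappa$. The optimal steps turn out to be proportional to

$$h(\tau)=\begin{cases}\tau^{-1/q}, & 0<\tau\le\bar\tau,\\ \bar\tau^{-1/q}(\tau/\bar\tau)^{1/(q+1)}, & \bar\tau\le\tau\le1 .\end{cases}$$

Note that $h\ge1$ and that $1/h$ extends continuously to $[0,1]$. We will use

$$\int_0^1\frac{ds}{h(s)}=\Gamma_q,\qquad\qquad \int_\tau^1\frac{h(s)^q}{s}\,ds\le\frac1\tau\quad(0<\tau\le1). \tag{2.1}$$

To verify these, observe that $\int_1^{1/\bar\tau}s^{-1/(q+1)}ds=1$. The two integrals over $[\bar\tau,1]$ therefore equal $\bar\tau^{(q+1)/q}$ and $1/\bar\tau$, respectively. Adding $\int_0^{\bar\tau}s^{1/q}ds$ gives the first relation. The second holds with equality for $\tau\le\bar\tau$. It persists for $\tau>\bar\tau$ because $h(s)^q\ge1/s$ on $[\bar\tau,1]$.

In the next two lemmas, $\delta\in(0,1)$ is fixed, $M\to\infty$, and $\bar k$ is the first index with $\tau_{\bar k}<\delta$.

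**LEMMA 2.1.** *Suppose that $w_0,\dots,w_{\bar k}$ are positive, $w_0\le1+o(1)$, and for $k<\bar k$,*

$$w_{k+1}\le(1-t_k)w_k+t_k-M\ell_k^{q+1}+o(1)\big(t_k(1+w_k)+M\ell_k^{q+1}\big). \tag{2.2}$$

*Then $\bar k\ge(\Gamma_q-2\delta-o(1))M^{1/q}$.*

*Proof.* Let $\varepsilon\to0$ bound the $o(1)$ terms and put $W=(1+\varepsilon)/(1-\varepsilon)$. Since $w_{k+1}\le(1-(1-\varepsilon)t_k)w_k+(1+\varepsilon)t_k$, induction gives $w_k\le W$. Thus $\varepsilon(1+w_k)\le W-1$. Replacing $w_k$ by $w_k/W$ and $M$ by $(1-\varepsilon)M/W$, we may assume that $w_k\le1$ and that the last term of (2.2) is absent.

Positivity now gives $M\ell_k^{q+1}<1$. Hence $\ell_k=o(1)$ and $\tau_{\bar k}>0$. Subtract 1 from both sides of (2.2), divide by $\tau_{k+1}$ and sum. This yields

$$\sum_{j<k}\frac{M\ell_j^{q+1}}{\tau_{j+1}}\le\frac{1-w_k}{\tau_k}<\frac1{\tau_k},\qquad k\le\bar k. \tag{2.3}$$

Let $s_j=M^{1/q}\ell_j/h(\tau_{j+1})$. Since $(q+1)s-s^{q+1}\le q$ for all $s\ge0$, we have

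$$q\bar k\ge(q+1)\sum_{j<\bar k}s_j-\sum_{j<\bar k}s_j^{q+1}. \tag{2.4}$$

The first sum is $M^{1/q}$ times a Riemann sum of $1/h$ over $[\tau_{\bar k},1]$. By (2.1) and $h\ge1$, it is at least $M^{1/q}(\Gamma_q-\delta-o(1))$.

For the second sum, note that $\tau/h(\tau)^{q+1}=\psi(\min\{\tau,\bar\tau\})$, where $\psi(s)=s^{(2q+1)/q}$. It follows from (2.3) that

$$M^{-1/q}\sum_{j<\bar k}s_j^{q+1}=\int_0^{\bar\tau}\psi'(s)\sum_{j<\bar k:\ \tau_{j+1}\ge s}\frac{M\ell_j^{q+1}}{\tau_{j+1}}\,ds\le\int_0^{\bar\tau}\frac{\psi'(s)}{s}\,ds=\Gamma_q .$$

Substituting both estimates in (2.4) proves the lemma. ∎

The next lemma shows that the constant $\Gamma_q$ is attained.

**LEMMA 2.2.** *Fix $b\in(0,1)$ and choose $\ell_k=bM^{-1/q}h(\tau_k)$ for $k<\bar k$. Then $t_k=o(1)$ and $\bar k\le(\Gamma_q/b+o(1))M^{1/q}$. If $w_0=1$ and*

$$w_{k+1}\ge(1-t_k)w_k+t_k-(1+o(1))M\ell_k^{q+1},\qquad k<\bar k,$$

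*then $w_k\ge1-b^q-o(1)$ for all $k\le\bar k$.*

*Proof.* Since $h$ is bounded on $[\delta,1]$, both $\ell_k$ and $t_k$ are $o(1)$. The bound on $\bar k$ follows from (2.1) and $\bar k=b^{-1}M^{1/q}\sum_{k<\bar k}\ell_k/h(\tau_k)$. Summing as in (2.3) and using (2.1) again, we obtain

$$\frac{1-w_k}{\tau_k}\le(1+o(1))\,b^q\sum_{j<k}\frac{h(\tau_j)^q\,\ell_j}{\tau_{j+1}}\le\frac{b^q}{\tau_k}+o(1).\qquad ∎$$

## 3. Local analysis of Taylor steps for a fixed $\mu$.

Along the curve $t\mapsto\Psi(\mathcal R_0(z)-t\mathcal R_\mu(z))$, the residual equals $(1-t)\mathcal R_\mu(z)$. A *Taylor step of degree $q$* follows the Taylor polynomial of this curve:

$$z^+=z+\sum_{j=1}^q\frac{t^j}{j!}\,D^j\Psi(\mathcal R_0(z))\,[-\mathcal R_\mu(z)]^j,\qquad t\in(0,1]. \tag{3.1}$$

The coefficients are obtained from $q$ linear systems with the same matrix $\mathcal R_0'(z)$. For $q=1$, (3.1) is a damped Newton step. For $q=2$, it adds a second-order correction for all the equations, including the curvature of the inequalities.

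We first compute the residual after one step.

**LEMMA 3.1.** *There is a constant $C_0$ such that, for $z$ near $z^*$ and $\mu$ small,*

$$\mathcal R_\mu(z^+)=(1-t)\mathcal R_\mu(z)+E,\qquad \|E\|\le C_0\big(t\|\mathcal R_\mu(z)\|\big)^{q+1}. \tag{3.2}$$

*If $\rho,\mu\to0$ and $\mathcal R_\mu(z)=\tau\rho(a,0,0)+o(\rho)$ with $\tau\in[0,1]$, then the entry of $E$ in the $i$th complementarity equation is*

$$E_i=-K_{q,i}(t\tau\rho)^{q+1}+o\big((t\rho)^{q+1}\big). \tag{3.3}$$

*Proof.* Let $q=1$. Then (3.2) follows from A1. In the setting of (3.3), the Newton direction is $\triangle z=\tau\rho(\xi,U'(0),V'(0))+o(\rho)$, and

$$E_i=t^2\Big(\triangle u_i\nabla c_i(x)^\top\triangle x+\tfrac12u_i\triangle x^\top\nabla^2c_i(x)\triangle x\Big)+\mathcal O(t^3\rho^3).$$

The first term in parentheses is $o(\rho^2)$, because $\nabla c_i(x^*)^\top\xi=0$ for $i\in\mathcal B$ and $U_i'(0)=0$ for $i\notin\mathcal B$. The second term gives (3.3).

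Now let $q\ge2$, so that $\Psi$ is of class $C^{q+1}$, and put $\omega=-t\mathcal R_\mu(z)$. By Taylor's theorem, as $z\to z^*$ and $\mu\to0$,

$$\Psi(\mathcal R_0(z)+\omega)-z^+=\frac{D^{q+1}\Psi(0)[\omega]^{q+1}}{(q+1)!}+o(\|\omega\|^{q+1}).$$

Hence $E=-\mathcal R_0'(z^*)D^{q+1}\Psi(0)[\omega]^{q+1}/(q+1)!+o(\|\omega\|^{q+1})$, which gives (3.2).

For (3.3), substitute $\omega=t\tau\rho(-a,0,0)+o(t\rho)$. The $i$th complementarity entry of $\mathcal R_0'(z^*)D^{q+1}\Psi(0)[(-a,0,0)]^{q+1}$ is

$$u_i^*\nabla c_i(x^*)^\top X^{(q+1)}(0)+c_i(x^*)U_i^{(q+1)}(0),$$

and its second term vanishes for every $i$. ∎

If $C_0\|\mathcal R_\mu(z)\|^q\le\frac12$, then (3.2) implies

$$\|\mathcal R_\mu(z^+)\|\le(1-t/2)\|\mathcal R_\mu(z)\|. \tag{3.4}$$

Iterates started close to $z^*$ therefore stay close to it, whatever the step sizes. The next lemma gives an upper bound from every nearby interior point.

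**LEMMA 3.2.** *Let $b_0=\min\{\alpha,\frac12\}/C_0$. Suppose $\mu$ is small and $z$ is an interior point near $z^*$. Starting from $z$, the step sizes*

$$t_k=\min\Big\{1,\ \big(b_0\mu/\|\mathcal R_\mu(z^k)\|^{q+1}\big)^{1/q}\Big\}$$

*keep the iterates interior. They achieve $\|\mathcal R_\mu\|\le\alpha\mu$ in at most $1+2\big(\|\mathcal R_\mu(z)\|^{q+1}/(b_0\mu)\big)^{1/q}$ steps.*

*Proof.* By (3.2), $\|E\|\le\min\{\alpha,\frac12\}t_k\mu$. Each new complementarity product is thus at least $(1-t_k)c_i(x^k)u_i^k+t_k\mu/2>0$. If $t_k=1$, the new residual is at most $\alpha\mu$. If $t_k<1$, then by (3.4) the quantity $\|\mathcal R_\mu\|^{(q+1)/q}$ decreases by at least $\frac12t_k\|\mathcal R_\mu(z^k)\|^{(q+1)/q}=\frac12(b_0\mu)^{1/q}$. ∎

Let $N_q(\rho,\mu)$ be the least number of steps (3.1) that lead from (1.1), through interior points, to an interior point with $\|\mathcal R_\mu\|\le\epsilon_\mu$. The minimum is over all sequences of step sizes, which may be chosen with full knowledge of the problem.

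**THEOREM 3.3.** *Suppose Assumption A holds and, if $q\ge2$, that the problem functions are of class $C^{q+2}$. Let $\rho\to0$, $\mu=o(\rho^{q+1})$ and $\alpha\mu\le\epsilon_\mu=o(\rho)$. Then*

$$N_q(\rho,\mu)\,\Big(\frac{\mu}{\rho^{q+1}}\Big)^{1/q}\ \longrightarrow\ \Gamma_qK_q^{1/q}.$$

*Proof.* For any step sizes, (3.4) gives $\|\mathcal R_\mu(z^k)\|\le\rho$. Thus $\|E\|\le t_kC_0\rho^2$ in (3.2), and by induction

$$\|\mathcal R_\mu(z^k)-\tau_k\rho(a,0,0)\|\le C_0\rho^2. \tag{3.5}$$

Fix $\delta\in(0,1)$ and let $w_{k,i}=c_i(x^k)u_i^k/\mu$, so that $w_{0,i}=1$. As long as $\tau_k\ge\delta$, Lemma 3.1 gives

$$w_{k+1,i}=(1-t_k)w_{k,i}+t_k-(K_{q,i}+o(1))\frac{\rho^{q+1}}\mu\,\ell_k^{q+1}. \tag{3.6}$$

For the lower bound we may assume $K_q>0$. By (3.5), an iterate that meets the tolerance has $\tau_k=o(1)$, so its index is at least $\bar k$. Apply Lemma 2.1 to (3.6), with $i$ attaining $K_q$ and $M=K_q\rho^{q+1}/\mu$. Then let $\delta\to0$.

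For the upper bound, take any $K>K_q$ and use the steps of Lemma 2.2 with $M=K\rho^{q+1}/\mu$. That lemma applies to (3.6) for every $i$, so the iterates stay interior. After at most $(\Gamma_q/b+o(1))M^{1/q}$ steps, the residual is at most $2\delta\rho$ by (3.5). Lemma 3.2 then reaches the tolerance in $1+\mathcal O(\delta^{(q+1)/q})(\rho^{q+1}/\mu)^{1/q}$ further steps. Finally let $\delta\to0$, $b\to1$ and $K\to K_q$. ∎

Suppose that $K_q>0$ for some $a$ and that $\epsilon_\mu=\alpha\mu$. Let $\varrho(\mu)\to0$ as $\mu\to0$. Lemma 3.2 and Theorem 3.3 show that a bounded number of Taylor steps suffices from all interior points within $\varrho(\mu)$ of $z(\mu)$ if and only if $\varrho(\mu)=\mathcal O(\mu^{1/(q+1)})$.

## 4. Algorithm and iteration bounds.

The algorithm of [4] departs from (3.1) in several ways. It perturbs the linearized equalities, switches among three directions, and takes a full safeguarded dual step. We now show that the order $\rho^2/\mu$ is unaffected.

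### 4.1. Algorithm.

Functions written without arguments are evaluated at the current iterate, and $\mathcal H=\nabla^2_{xx}\mathcal L(z)$. Each trial point $z'=(x+d,\lambda,y)$ satisfies

$$\mathcal Hd-\nabla c\,\lambda+\nabla g\,y=-\nabla f,\qquad u_i\nabla c_i^\top d+c_i\lambda_i=\mu\quad(1\le i\le m). \tag{4.1}$$

For a penalty parameter $r$, the *basic*, *corrected* and *second-order* trial points satisfy in addition, respectively,

$$\begin{aligned}\nabla g^\top d&=-g+\tfrac{\|g\|}r\,y,\\ \nabla g^\top\tilde d&=-g+\tfrac{\|g\|}r(\tilde y-v),\\ \nabla g^\top\hat d&=\nabla g^\top\tilde d-g(x+\tilde d)+\tfrac{\|g\|}r(\hat y-v).\end{aligned} \tag{4.2}$$

These are systems (1.4), (2.3) and (2.4) of [4]. We denote the last two points by $\tilde z$ and $\hat z$.

The merit function is $\Phi(x)=f(x)-\mu\sum_i\ln c_i(x)+r\|g(x)\|$, with $\Phi(x)=+\infty$ unless $c(x)>0$. Let

$$D(d)=d^\top\mathcal Hd+P(d),\qquad P(d)=\sum_{i}\frac{u_i}{c_i}(\nabla c_i^\top d)^2+\frac r{\|g\|}\|\nabla g^\top d\|^2,$$

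where the last term is omitted if $g=0$. For fixed $\mu$, Algorithm 3.1 of [4] has the following form.

**Algorithm CG.** Parameters: $\beta,\theta,\nu\in(0,1)$, $\sigma\in(0,\frac12)$, $\gamma>1$, $\eta>1$.

*Step 1.* Stop if $\|\mathcal R_\mu(z)\|\le\epsilon_\mu$.

*Step 2.* If $\tilde z$ is interior and $\|\mathcal R_\mu(\tilde z)\|\le\epsilon_\mu$, move to $\tilde z$ and stop.

*Step 3.* Select $\tilde d$ if it passes test (4.4) of [4], one part of which is $\Phi'(x;\tilde d)\le-\nu D(\tilde d)$. Otherwise select the basic direction.

*Step 4.* If $\tilde d$ was selected and $\Phi(x+\hat d)\le\Phi(x)+\sigma\Phi'(x;\tilde d)$, move to $x+\hat d$. Otherwise move to $x+td$, where $d$ is the selected direction and $t$ is the first of $1,\beta,\beta^2,\dots$ with $\Phi(x+td)\le\Phi(x)+\sigma t\Phi'(x;d)$.

*Step 5.* Let $(\lambda,y)$ be the multipliers belonging to the step just taken. Set $v^+=y$, and let $u_i^+$ be the projection of $\lambda_i$ onto $[\min\{\theta u_i,\mu/c_i\},\ \gamma\mu/c_i]$.

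*Step 6.* Increase $r$ if several conditions hold, one of which is $r<\eta\|y\|$ for the basic $y$. Return to Step 1.

(The positivity test of Step 2 is printed in [4] for $\tilde y$. We read it as a test on $\tilde\lambda$, as in [4, Theorem 3.3].)

For this algorithm we need the following additional conditions.

**Assumption C.**

C1. The functions $c_i$, $i\in\mathcal B$, are concave near $x^*$.

C2. The initial penalty parameter is a constant $r>\eta\|v^*\|$.

C3. The Hessian is left unmodified near $z^*$, as in the local analysis of [4].

### 4.2. Lower bound.

We prove the lower bound for a larger class of iterations, without using Assumption C. Fix $\zeta\in(0,1)$ and $L\ge0$. Call a trial point *admissible* if it satisfies (4.1), with $\mu$ replaced in the $i$th equation by any $\mu_i\in[0,\mu]$, and

$$\|g+\nabla g^\top d\|\le\zeta\|g\|+L\|\mathcal R_\mu(z)\|^2. \tag{4.3}$$

An *admissible iteration* chooses such a point, together with any $t\in(0,1]$ and $t'\in[0,1]$ for which $c(x+td)>0$. It then sets

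$$x^+=x+td,\qquad (u^+,v^+)=(1-t')(u,v)+t'(\lambda,y).$$

The next lemma shows that all admissible runs follow nearly the same path.

**LEMMA 4.1.** *Suppose Assumption A holds, $\rho$ is small and $\mu\le\rho^2$. Along any admissible run from (1.1), and for every admissible trial point $z'$ at $z^k$,*

$$z^k-z^*=\mathcal O(\rho),\qquad g(x^k)=\mathcal O(\rho^2),\qquad z'-z^*=\mathcal O(\rho^2),$$

$$x^k-x^*=-\tau_k\rho\xi+\mathcal O(\rho^2),\qquad d=\tau_k\rho\xi+\mathcal O(\rho^2).$$

*Proof.* An admissible point satisfies

$$\mathcal R_0'(z)(z'-z)=-\mathcal R_0(z)+\big(0,\ (\mu_i)_i,\ g+\nabla g^\top d\big).$$

Also $\mathcal R_0(z)+\mathcal R_0'(z)(z^*-z)=\mathcal O(\|z-z^*\|^2)$. Together with (4.3), these relations give

$$z'-z^*=\mathcal O\big(\|z-z^*\|^2+\mu+\|g\|\big). \tag{4.4}$$

Choose $C_1$ so that $\|z^0-z^*\|\le C_1\rho$. We show by induction that $\|x-x^*\|$ and $\|(u,v)-(u^*,v^*)\|$ stay below $C_1\rho$, and that $\|g\|\le C_2\rho^2$ for a suitable $C_2$.

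Under these bounds, (4.4) gives $z'-z^*=\mathcal O(\rho^2)$. For small $\rho$, the first two bounds are therefore preserved by convex combinations, and $\|d\|\le2C_1\rho$. By (4.3) and Taylor's theorem,

$$\|g(x+td)\|\le(1-(1-\zeta)t)\|g\|+tC_3\rho^2,$$

where $C_3$ does not depend on $C_2$. Taking $C_2=C_3/(1-\zeta)$ completes the induction.

Finally, $x^0-x^*=-\rho\xi+\mathcal O(\rho^2)$ and $x^{k+1}-x^*=(1-t_k)(x^k-x^*)+t_k\mathcal O(\rho^2)$. This gives the estimate for $x^k$. The estimate for $d$ then follows from $x^k+d-x^*=\mathcal O(\rho^2)$. ∎

**THEOREM 4.2.** *Suppose Assumption A holds and $K_1>0$. Let $\rho\to0$, $\mu=o(\rho^2)$ and $0\le\epsilon_\mu=o(\rho)$. Every admissible run from (1.1) needs at least*

$$\Big(\frac8{27}-o(1)\Big)\frac{K_1\rho^2}\mu$$

*iterations to achieve $\|\mathcal R_\mu\|\le\epsilon_\mu$.*

*Proof.* Let $i$ attain $K_1$. Then $i\in\mathcal B$, and by Lemma 4.1 both $u_i^k$ and $\lambda_i$ equal $u_i^*+\mathcal O(\rho)$. Put $w_k=u_i^*c_i(x^k)/\mu>0$, so that $w_0=1+\mathcal O(\rho)$. Admissibility gives $\nabla c_i^\top d\le(\mu-c_i\lambda_i)/u_i$. Expanding $c_i(x^k+t_kd)$ to second order and using Lemma 4.1, we get

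$$w_{k+1}\le(1-t_k)w_k+t_k+\mathcal O(\rho)\,t_k(1+w_k)-\big(K_1\tau_k^2+\mathcal O(\rho)\big)\frac{t_k^2\rho^2}\mu .$$

While $\tau_k\ge\delta$, this is (2.2) with $q=1$ and $M=K_1\rho^2/\mu$.

An iterate that meets the tolerance is within $o(\rho)$ of $z^*$. Since $\xi\ne0$, Lemma 4.1 shows that it has $\tau_k=o(1)$. Now apply Lemma 2.1 and let $\delta\to0$. ∎

### 4.3. Matching upper bound.

We first check that Algorithm CG belongs to the class just considered.

**LEMMA 4.3.** *Suppose Assumptions A and C hold, $\rho$ is small and $\mu\le\rho^2$. If Algorithm CG starts from (1.1), then $r$ never changes, the projection in Step 5 never alters $\lambda$, and every iteration is admissible with $t'=1$.*

*Proof.* The three linear systems share the matrix $\mathcal R_0'(z)+\mathcal O(\|g\|)$, whose inverse is bounded near $z^*$. Written for the increment $z'-z$, their right-hand sides are $\mathcal O(\|\mathcal R_\mu(z)\|)$. Those of the last two differ by $g+\nabla g^\top\tilde d-g(x+\tilde d)$. Hence

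$$z'-z=\mathcal O(\|\mathcal R_\mu(z)\|),\qquad \hat z-\tilde z=\mathcal O(\|\tilde d\|^2). \tag{4.5}$$

In particular, $y$, $\tilde y$ and $\hat y$ are close to $v^*$. By C2, $r$ is not increased. Moreover, (4.3) holds for all three trial points with any fixed $\zeta\in(\|v^*\|/r,1)$ and a suitable $L$. For the basic and corrected points it holds with $L=0$.

We treat the projection by induction. Suppose it has been inactive so far, so that Lemma 4.1 applies.

Let $i\in\mathcal B$. All values of $u_i$ and $\lambda_i$ lie within $C_4\rho$ of $u_i^*$, for a constant $C_4$. Put $\underline u=u_i^*-C_4\rho$. The bound $c_i\le\mu/\underline u$ holds at $x^0$. It is preserved because, by C1 and (4.1),

$$c_i(x+td)\le c_i+\frac{t(\mu-c_i\lambda_i)}{u_i}\le\Big(1-\frac{t\underline u}{u_i}\Big)c_i+\frac{t\mu}{u_i}\le\frac\mu{\underline u}.$$

Therefore $c_i\lambda_i\le(1+\mathcal O(\rho))\mu<\gamma\mu$. Also $\lambda_i>\theta u_i$, since $\lambda_i/u_i=1+\mathcal O(\rho)$.

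Let $i\notin\mathcal B$. The bound $c_i(x^*)u_i\le\theta^{-1/2}\mu$ holds at $z^0$. When it holds, (4.1) gives $\lambda_i=(1+\mathcal O(\rho))\mu/c_i(x^*)$. Thus $\theta u_i<\lambda_i<\gamma\mu/c_i$, and the bound holds again for $u_i^+=\lambda_i$. ∎

The next lemma is a version of [4, Theorems 3.2 and 3.3] for fixed $\mu$.

**LEMMA 4.4.** *Suppose Assumptions A, C2 and C3 hold and $\epsilon_\mu\ge\alpha\mu$. There is $b_1>0$ such that, for small $\mu$, Algorithm CG stops after at most one iteration from any interior point near $z^*$ with $\|\mathcal R_\mu(z)\|^2\le b_1\mu$.*

*Proof.* By (4.2) and (4.5), $\mathcal R_\mu(z)+\mathcal R_0'(z)(\tilde z-z)=\mathcal O(\|\mathcal R_\mu(z)\|^2)$. Hence $\mathcal R_\mu(\tilde z)=\mathcal O(\|\mathcal R_\mu(z)\|^2)$. If $b_1$ is small, then $\|\mathcal R_\mu(\tilde z)\|\le\min\{\alpha,\frac12\}\mu$. So $\tilde z$ is interior and passes the test in Step 2. ∎

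We now bound the progress made in Step 4.

**LEMMA 4.5.** *Under the hypotheses of Lemma 4.3, there is $b_2>0$ such that Step 4 reduces $\Phi$ by at least $b_2\min\{\|d\|^2,\mu\}$, where $d$ is the direction selected in Step 3.*

*Proof.* Write $D=D(d)$ and $P=P(d)$. By Lemma 4.1, the weights $u_i/c_i$, $i\in\mathcal B$, are large, and so is $r/\|g\|$ when $g\ne0$. When $g=0$, we have $\nabla g^\top d=0$. By A3, adding a sufficiently large multiple of the outer products of the active gradients to $\mathcal H$ makes it uniformly positive definite. Thus $d^\top\mathcal Hd+P/2$ is at least a positive constant times $\|d\|^2$, and

$$P\le2D,\qquad \|d\|^2=\mathcal O(D). \tag{4.6}$$

Eliminating $\lambda$ from (4.1) shows that the derivative of $f-\mu\sum_i\ln c_i$ along $d$ is

$$-d^\top\mathcal Hd-\sum_i\frac{u_i}{c_i}(\nabla c_i^\top d)^2-y^\top\nabla g^\top d .$$

For the basic direction, the first equation of (4.2) then gives $\Phi'(x;d)=-D$. So $\Phi'(x;d)\le-\nu D$ for either selection in Step 3. If $\hat d$ is accepted, the reduction is at least $\sigma\nu D$ and we are done.

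Otherwise let $\Lambda=1+D/\mu$. For $i\in\mathcal B$, put $\pi_i=\nabla c_i^\top d/c_i$. By (4.1), $\mu/c_i=u_i\pi_i+\lambda_i$. Since $\lambda_i\le2u_i$, this implies $\pi_i>-2$. If $\pi_i\ge2$, then $\mu/c_i\le2u_i\pi_i$, and so $\mu\pi_i\le2u_ic_i\pi_i^2\le4D$. Consequently

$$|\pi_i|\le4\Lambda,\qquad \mu/c_i=\mathcal O(\Lambda),\qquad \|d\|^2/c_i=\mathcal O(\Lambda^2).$$

If $t\Lambda$ is below a small constant, the number

$$\chi_i=c_i(x+td)/c_i-1=t\pi_i+\mathcal O(t^2\|d\|^2/c_i)$$

therefore satisfies $|\chi_i|\le\frac12$. Using $-\ln(1+\chi_i)\le-\chi_i+\chi_i^2$ and (4.6), we obtain

$$-\mu\ln(1+\chi_i)\le-t\mu\pi_i+\mathcal O\Big(t^2\frac\mu{c_i}\big(u_ic_i\pi_i^2+\|d\|^2\big)\Big)=-t\mu\pi_i+\mathcal O(t^2\Lambda D).$$

The objective and the inactive barrier terms have bounded Hessians. If $g=0$, then $\|g(x+td)\|=\mathcal O(t^2\|d\|^2)$. If $g\ne0$, the arithmetic-geometric mean inequality gives

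$$\|g(x+td)\|\le\|g\|+t\,\frac{g^\top\nabla g^\top d}{\|g\|}+t^2\,\frac{\|\nabla g^\top d\|^2}{2\|g\|}+\mathcal O(t^2\|d\|^2).$$

Adding these estimates yields

$$\Phi(x+td)\le\Phi(x)+t\Phi'(x;d)+\mathcal O(t^2\Lambda D).$$

The line search condition thus holds for all $t\le b_3/\Lambda$, for some constant $b_3\in(0,1)$. The accepted step is at least $\beta b_3/\Lambda$, so the reduction is at least $\sigma\nu\beta b_3D/\Lambda$. Since $D/\Lambda\ge\frac12\min\{D,\mu\}$, the lemma follows from (4.6). ∎

**THEOREM 4.6.** *Suppose Assumptions A and C hold and $K_1>0$. Let $\rho\to0$, $\mu=o(\rho^2)$ and $\alpha\mu\le\epsilon_\mu=o(\rho)$. The number $N$ of iterations that Algorithm CG takes from (1.1) satisfies*

$$\Big(\frac8{27}-o(1)\Big)\frac{K_1\rho^2}\mu\ \le\ N\ =\ \mathcal O\Big(\frac{\rho^2}\mu\Big).$$

*Proof.* The lower bound follows from Lemma 4.3 and Theorem 4.2.

For the upper bound, we first bound the total decrease of $\Phi$. Recall that $u_i^0=\mu/c_i(x^0)$, $g(x^0)=0$ and $r>\|v^0\|$. By convexity of $-\ln$ and Lemma 4.1,

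$$\Phi(x^k)-\Phi(x^0)\ge\mathcal L(x^k,u^0,v^0)-\mathcal L(z^0)=\rho a^\top(x^k-x^0)+\mathcal O(\rho^2)=\mathcal O(\rho^2).$$

Fix a small $b_4\in(0,1)$. By Lemma 4.5, within $\mathcal O(\rho^2/(b_4\mu))$ iterations the algorithm either stops or selects a direction with $\|d\|^2\le b_4\mu$.

For such a direction and its multipliers, (4.1) gives

$$\mathcal R_\mu(x,\lambda,y)=\big(-\mathcal Hd,\ -\operatorname{diag}(u)\nabla c^\top d,\ g\big).$$

Since (4.3) holds with $L=0$, we have $(1-\zeta)\|g\|\le\|\nabla g^\top d\|$. This residual is therefore $\mathcal O(\|d\|)$. By Lemma 4.3 and (4.5), the next iterate is within $\mathcal O(\|d\|)$ of $(x,\lambda,y)$, so its residual is also $\mathcal O(\|d\|)$. If $b_4$ is a small enough constant, Lemma 4.4 applies there. ∎

Under Assumptions A and C with $K_1>0$, Lemma 4.4 and Theorem 4.6 identify the radius of one-step termination as being of order $\sqrt\mu$. The same bounds apply after a reduction of the barrier parameter.

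**COROLLARY 4.7.** *Suppose Assumptions A and C hold and $K_1>0$. Let $\epsilon_\mu\to0$, $\mu^+\le\mu\le\epsilon_\mu/(2\sqrt m)$, $\mu^+=o(\epsilon_\mu^2)$ and $\alpha\mu^+\le\epsilon_{\mu^+}=o(\epsilon_\mu)$. There are interior points near $z^*$ with $\|\mathcal R_\mu\|\le\epsilon_\mu$ from which Algorithm CG takes $\Theta(\epsilon_\mu^2/\mu^+)$ iterations on the subproblem with parameter $\mu^+$.*

*Proof.* Take $z^0=\Psi(\frac12\epsilon_\mu a,\mu^+e,0)$. Then $\|\mathcal R_\mu(z^0)\|\le\frac12\epsilon_\mu+\sqrt m\,\mu\le\epsilon_\mu$, and Theorem 4.6 applies. ∎

The hypothesis $(\mu+\epsilon_\mu)^2=o(\mu^+)$ of [4, Theorem 3.3] therefore has the right exponent. The corollary concerns points allowed by the termination test; it does not assert that a given outer run reaches them.

## 5. Examples and conclusion.

Both examples below are convex and satisfy Assumption A with $x^*=0$ and $u^*=1$. In both we take $a=(1,0)$. The first shows that the obstruction need not depend on the multiplier estimates at all.

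**Example 1.**

$$\min\ x_2\qquad\text{s.t.}\qquad c(x)=x_2-\tfrac12x_1^2\ge0 .$$

Here $K_1=\frac12$, and the start (1.1) has $x_1=\rho$ and $c=\mu$. For any estimate $u>0$, equations (4.1) give

$$\lambda=1,\qquad d_1=-x_1/u,\qquad \nabla c^\top d=(\mu-c)/u .$$

A step of size $tu$ therefore produces exactly

$$x_1^+=(1-t)x_1,\qquad c^+=(1-t)c+t\mu-\tfrac12t^2x_1^2 .$$

Values $t>1$ are infeasible while $x_1^2\ge2\mu$. Lemma 2.1 thus applies with $w=c/\mu$ and $M=\rho^2/(2\mu)$. If $\mu=o(\rho^2)$, at least $(\frac4{27}-o(1))\rho^2/\mu$ iterations are needed to reduce $x_1$ to $o(\rho)$. This holds for all positive step sizes and all positive multiplier estimates, including the estimate $u=\mu/c$ of the primal barrier method.

The second example is hard for every degree.

**Example 2.**

$$\min\ x_2\qquad\text{s.t.}\qquad x_2-\exp(x_1)+1+x_1\ge0 .$$

In this case $X(s)=(\ln(1-s),\,-s-\ln(1-s))$ and $\nabla c(x^*)=(0,1)$. Since $X_2(s)=\sum_{j\ge2}s^j/j$, we get $K_q=1/(q+1)$ for every $q\ge1$. Under the hypotheses of Theorem 3.3,

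$$N_q(\rho,\mu)\sim\Gamma_q\Big(\frac{\rho^{q+1}}{(q+1)\mu}\Big)^{1/q}.$$

On this one problem, a bounded number of Taylor steps of degree $q$ suffices on a radius of order $\mu^{1/(q+1)}$ and on no radius of larger order.

The lower bounds depend on two features of the methods considered. The first is that the barrier parameter is never raised above $\mu$. Suppose instead that one uses $\max\{\mu,C\|\mathcal R_\mu(z^k)\|^2\}$ at iteration $k$, with $C$ a large constant. Lemma 3.2 then permits unit Newton steps, and $\mathcal O(\log\log(1/\mu))$ of them suffice. This is the known mechanism behind quadratically convergent primal-dual methods; see [5].

The second feature is that curved inequalities are satisfied at every iterate. In the slack formulation used by the infeasible method of [3, 4], all inequalities are linear. There $K_1=0$, and our lower bound does not apply.

When both features are present and $K_1>0$, the loss of fast convergence beyond distance $\sqrt\mu$ is caused by the search directions, and no step size rule can remove it.
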